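# Lower Bounds for Training L2-loss Linear Support Vector Machines with Limited Memory and Limited Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Large linear support vector machines (SVM) are trained by methods that keep a few vectors in memory and read the data repeatedly. With penalty parameter $C$, accelerated methods take about $\sqrt C\log(1/\varepsilon)$ passes over normalized data. Known lower bounds of this order either restrict the form of the updates or hide the data behind an oracle. We prove a lower bound for solvers that read the entries of the data matrix and may compute anything from them. Fix $C\ge1024$ and $\varepsilon\le10^{-4}$. On a dense random data set with $n\to\infty$ features and #nz entries, an $\varepsilon$-accurate solution of L2-loss SVM requires $\Omega(\#\text{nz}\,\sqrt C\log(1/\varepsilon))$ reads under two conditions. The memory has at most $n^{1+\delta}$ bits, where $\delta>0$ depends on $C$ and $\varepsilon$, and the reading order depends on the data through only $o(n)$ bits. Cyclic, permuted and randomly sampled orders of features, instances or entries are covered, as is adaptive selection of blocks of at least $(\log n)^2$ features. If every pass scans the features in the same data-independent order, the bound holds for any memory of $o(\#\text{nz})$ bits. When also $\varepsilon\le1/C$, known accelerated methods match these bounds up to a constant factor.

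**Keywords:** linear support vector machines, coordinate descent, lower bounds, limited memory

## 1. Introduction

For training data $(\mathbf x_j,y_j)\in R^n\times\{-1,+1\}$, $j=1,\dots,l$, the L2-loss linear SVM (L2-SVM) is the minimizer $\mathbf w^*$ of

$$f(\mathbf w)=\frac12\mathbf w^T\mathbf w+C\sum_{j=1}^l\max(1-y_j\mathbf w^T\mathbf x_j,0)^2. \tag{1}$$

A vector $\hat{\mathbf w}$ with $f(\hat{\mathbf w})\le f(\mathbf w^*)+\varepsilon$ is called $\varepsilon$-accurate.

Chang et al. (2008) solve (1) by coordinate descent. Their method reads one feature at a time, stores $O(n+l)$ numbers, and converges linearly. They compare cyclic, once-permuted and repeatedly permuted orders, and they name data larger than memory as a direction for further work. Much more is now known about such methods. The cyclic order can be far slower than random sampling (Sun and Ye, 2021), while repeated permutation has the same worst-case order as sampling (arXiv:2612.09654). Accelerated primal and dual methods reduce the dependence on $C$ to $\sqrt C$ (Nesterov, 2012; Lee and Sidford, 2013; Lin et al., 2015; Shalev-Shwartz and Zhang, 2016).

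Behind this work is the view that a method with cheap iterations must pay for them with many passes over the data. Classical lower bounds support this view for methods that see only gradients or matrix-vector products. An SVM solver, however, sees the data themselves. It may mix rows and columns, sample entries, or build sketches and preconditioners. After one pass it has seen the whole problem, so a bound that counts only the information revealed cannot exceed one pass. A stronger bound must use the fact that the solver cannot remember what it has read.

In this paper, we prove such a bound with the optimal dependence on $C$ and $\varepsilon$. We place no restriction on the computation between reads. For fixed large $C$, fixed small $\varepsilon$, and $n\to\infty$, we obtain two main results.

1. With $n^{1+\delta}$ bits of memory, where $\delta=\delta(C,\varepsilon)>0$, a solver needs the equivalent of $\Omega(\sqrt C\log(1/\varepsilon))$ passes. Entries may be read in any order and with any repetitions, provided that the order depends on the data through $o(n)$ bits.
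2. If all passes scan the features in one data-independent order, the same number of passes is needed whenever the memory is a vanishing fraction of the data size.

Each read takes time, so these are lower bounds on the training time. To our knowledge, they are the first bounds of this order for linear classification or regression that allow both direct access to the entries and arbitrary computation.

Section 2 defines the model and states the main theorem. Section 3 applies the model to common implementations and treats fixed orders and blocks. Section 4 compares the results with earlier bounds, and Section 5 discusses their limitations. All proofs are in Appendix A.

**Notation** The data matrix $X$ has rows $\mathbf x_j^T$ and #nz nonzero entries. We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix. The Frobenius norm and inner product are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. Logarithms are natural. Limits are taken as $n\to\infty$ through even integers, with $C$ and $\varepsilon$ fixed, and $o_P(1)$ denotes a quantity that tends to zero in probability.

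## 2. A Lower Bound for Solving Linear SVM

We first describe the data. Let $A$ be an $n\times n$ matrix with independent entries, each uniform on $\{-1/\sqrt n,+1/\sqrt n\}$. Let $\mathbf a_j^T$ be its rows, and let $\mathbf b=[1,\dots,1]^T/\sqrt n$. The training set is

$$(\mathbf a_1,+1),\ (\mathbf a_1,-1),\ \dots,\ (\mathbf a_n,+1),\ (\mathbf a_n,-1),\ (\mathbf b,+1). \tag{2}$$

Thus $l=2n+1$ and $\#\text{nz}=n(2n+1)$. Every instance has norm one, and every feature has norm at most $\sqrt3$.

A *solver with $S$ bits of memory* is any procedure of the form in Algorithm 1. Its functions are arbitrary and need not be efficiently computable. They may depend on $n$, $C$, $\varepsilon$, the labels, and the form of (2). The seed and the step counter are not charged to the memory.

---

**Algorithm 1** A general solver with $S$ bits of memory

1. Draw a random seed independent of $A$. Start from a fixed state in $\{0,1\}^S$.
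2. For $\tau=1,2,\dots$
   - (a) As a function of the seed, $\tau$ and the state, either leave the loop or select a position of $X$.
   - (b) Read that entry. Replace the state by a function of the seed, $\tau$, the state and the entry.
3. Output $\hat{\mathbf w}\in R^n$ as a function of the seed and the state.

---

A solver has *adaptivity at most $a$* if, for each seed, at most $2^a$ different sequences of positions occur as $A$ varies. An order determined by the seed has adaptivity zero. Adding a data-dependent stopping condition to such an order, with at most $T$ reads, gives adaptivity at most $\log_2(T+1)$. Adaptivity concerns only the positions read. Step sizes, search directions and all other computations may depend on the data freely.

Throughout the paper,

$$C\ge1024,\qquad 0<\varepsilon\le10^{-4},\qquad r=\left\lfloor\frac{\sqrt C\log(1/\varepsilon)}{8}\right\rfloor. \tag{3}$$

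**Theorem 1** *Fix $C$ and $\varepsilon$ as in* (3). *For each $n$, consider a solver with at most $n^{1+1/r}$ bits of memory and adaptivity $o(n)$ that makes at most*

$$\frac1{40}\,\#\mathrm{nz}\,\sqrt C\log(1/\varepsilon) \tag{4}$$

*reads. The probability that it returns an $\varepsilon$-accurate solution for the data* (2) *tends to zero as $n\to\infty$.*

The proof is in Appendix A.1. To explain the idea, regard the entries of $A$ as the edges of a complete bipartite graph. The solution $\mathbf w^*$ is approximately a sum over paths in this graph, and the contribution of paths of length $t$ decays only like $\exp(-O(t/\sqrt C))$.

Cut the run into $r$ phases, each reading at most half of $A$. Nearly every path of length $8r$ contains an edge missed by phase 1, a later edge missed by phase 2, and so on. We show that the output has vanishing correlation with the sum over these paths. A coloring argument reduces this claim to products of independent random matrices, for which we prove a communication lower bound. The solver therefore misses a component of $\mathbf w^*$ of size $\exp(-O(r/\sqrt C))$.

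Next, we compare (4) with upper bounds. For the data (2), we have $f(\mathbf 0)-f(\mathbf w^*)\le C$ by Lemma 5, and the coordinate-wise Lipschitz constants of $\nabla f$ are at most $1+6C$. Accelerated coordinate descent with uniform sampling (Lin et al., 2015) stores $O(n+l)$ numbers and has adaptivity zero. It finds an $\varepsilon$-accurate solution with probability at least $0.99$ in

$$O\big(\#\text{nz}\,\sqrt C\log(C/\varepsilon)\big) \tag{5}$$

reads. If $\varepsilon\le1/C$, then (4) and (5) have the same order.

The accelerated gradient method also attains (5), because $\|X\|=O(1)$ with probability tending to one by Lemma 4. Its iteration count and the Lipschitz constant of one iteration are independent of $n$. Hence $O(\log n)$ bits per stored number suffice, and the lower bound is also tight when memory is counted in bits.

## 3. Implementation Issues

This section relates the model to the choices made in an implementation. We consider the data format, the order of features, and transfers in blocks.

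### 3.1 Data Representation

Algorithm 1 has random access to single entries. It can therefore simulate the row format, the column format, or both together. Storing $O(n+l)$ numbers of $n^{o(1)}$ bits each is within the memory limit of Theorem 1.

For example, the method of Chang et al. (2008) can copy the current feature to a buffer and perform its Newton step and line search there. The positions read are then determined by the order of features. Stochastic gradient methods, dual coordinate descent, limited-memory quasi-Newton methods and truncated Newton methods are covered in the same way when they use random sampling or complete scans. Sampling according to row norms, column norms or entry magnitudes is also covered, since these quantities do not depend on $A$.

### 3.2 Permuting the Features Only Once

Scanning features in storage order has better locality than drawing a new permutation at each pass. One may permute them once before storing them. For this implementation we can allow much more memory.

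**Theorem 2** *Fix $C$ and $\varepsilon$ as in* (3). *Consider solvers with $o(n^2)$ bits of memory that make at most $r/2$ passes. Suppose that every pass scans the features in the same order, chosen independently of $A$. Then the probability of returning an $\varepsilon$-accurate solution for* (2) *tends to zero. The same holds if every pass scans the instances in the order listed in* (2).

The proof is in Appendix A.2. The order of the memory bound cannot be improved, because $n^2$ bits suffice to store $A$ in one pass.

The proof also applies to two machines that each hold half of the features and have unlimited local memory. With probability tending to one, an output determined by $r$ alternating messages of $o(n^2)$ bits is not $\varepsilon$-accurate.

### 3.3 Adaptive Selection of Blocks

Data on a disk are usually loaded in blocks. If the blocks are moderately large, no assumption on the selection rule is needed.

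**Theorem 3** *Partition the features, or the instances, independently of $A$ into blocks with at least $(\log n)^2$ members each. Suppose that the solver always reads a complete block, in a fixed internal order, and selects the next block by an arbitrary rule. Then Theorem 1 holds without the condition on adaptivity.*

The proof is in Appendix A.3.

## 4. Related Methods

We review three ways of proving lower bounds and indicate which earlier ideas enter our proof.

### 4.1 Oracles and Restricted Updates

For condition number $\kappa$, the bound $\Omega(\sqrt\kappa\log(1/\varepsilon))$ on gradient evaluations goes back to Nemirovsky and Yudin (1983). Braverman et al. (2020) give lower bounds for regression with matrix-vector queries. These models exclude direct access to the entries.

Woodworth and Srebro (2016) and Lan and Zhou (2018) prove bounds for finite sums. Their hard components are functions of many directions, whereas a component of (1) is specified by one instance. Arjevani and Shamir (2016) cover coordinate and variance-reduced methods whose updates have a prescribed oblivious form. Theorem 1 restricts memory and reading order instead of the updates.

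### 4.2 Memory and Communication

Dagan et al. (2019) prove quadratic memory bounds for linear prediction in one pass, and Andoni et al. (2020) study one-pass SVM. Sharan et al. (2019) obtain memory-sample tradeoffs for regression from a stream of fresh samples. Marsden et al. (2022) prove memory-query tradeoffs with a subgradient oracle. In our setting the solver can return to any entry it has read.

For distributed optimization, Arjevani and Shamir (2015) prove round lower bounds of the accelerated order under a structural assumption on the algorithm. Their bound without that assumption concerns one round. The two-machine form of Theorem 2 has the accelerated order and limits only the message length.

### 4.3 Pointer Chasing

Reducing a computation with a fixed reading order to a communication protocol is a standard technique (Alon and Maass, 1988; Babai et al., 1992). The closest predecessor of our argument is the pointer-jumping bound of Viola and Wigderson (2009). We use their idea of fixing the first message and running the remaining protocol on many copies of the input hidden from the first player. Our pointers are real vectors, and we must rule out even a small correlation with the answer. For this purpose, Lemma 6 maintains a spectral norm bound on the matrix of copied vectors.

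Lemma 7 adapts the device of announcing successive pointers from Nisan and Wigderson (1993). We also use color coding (Alon et al., 1995) and the connection between paths and Chebyshev polynomials of random matrices (see Sodin, 2007). The path decomposition lets us apply the communication bounds when the same entries are reused throughout the computation, without losing the factor $\sqrt C$.

## 5. Discussion and Conclusions

### 5.1 Linear Systems

The proofs rule out the event $\|\hat{\mathbf w}-\mathbf w^*\|\le\sqrt{2\varepsilon}$. The proof of Lemma 5 shows that $\mathbf w^*=\alpha\mathbf v$, where

$$(I+4CA^TA)\mathbf v=\mathbf b,$$

the scalar $\alpha$ converges in probability to a known constant, and $\|\mathbf w^*\|\le\sqrt{2C}$. Hence Theorems 1–3 also hold for computing $\mathbf v$ from the entries of $A$ to relative error $\sqrt{\varepsilon/(2C)}$. This system has condition number $O(C)$ with probability tending to one. Within our model, and for $\varepsilon\le1/C$, access to individual entries cannot improve the order of the conjugate gradient bound.

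### 5.2 Limitations

The results are asymptotic, and the required $n$ grows very quickly with $r$. The data (2) are dense and not separable. Our bounds concern optimization accuracy and say nothing about testing accuracy.

Greedy selection of single features, and shrinking of individual variables, can have adaptivity of order $n$ or more. Theorem 1 does not cover them. We also do not know whether its memory limit can be raised to $o(n^2)$ when the order changes between passes.

### 5.3 Conclusions

For solvers with nearly linear memory and limited adaptivity, the cost $\#\text{nz}\,\sqrt C\log(1/\varepsilon)$ is unavoidable for L2-SVM in the worst case. Within this class, and in the parameter range studied here, a different update rule, data format or permutation scheme cannot remove it.

## Appendix A. Proofs

We use three published inequalities. Let $\boldsymbol\xi$ be uniform on $\{-1,1\}^N$.

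- **Hoeffding (1963).** For $u>0$, $P(\mathbf c^T\boldsymbol\xi\ge u)\le\exp(-u^2/(2\|\mathbf c\|^2))$.
- **Talagrand (1995).** If $F:R^N\to R$ is convex and $L$-Lipschitz, and $M$ is a median of $F(\boldsymbol\xi)$, then
$$P(|F(\boldsymbol\xi)-M|\ge u)\le4\exp(-u^2/(16L^2)). \tag{6}$$
- **Marton (1986).** A random vector in $\{-1,1\}^N$ whose law has relative entropy $D$ from the uniform law can be coupled with $\boldsymbol\xi$ so that the expected Hamming distance is at most $\sqrt{ND/2}$.

A *masked sign matrix* is an $n\times n$ matrix with independent uniform entries $\pm1/\sqrt n$ on a fixed set of positions and zeros elsewhere. We begin with five lemmas.

**Lemma 4** *Let $G^{(1)},\dots,G^{(K)}$ be independent masked sign matrices. Let $B\in R^{n\times m}$ satisfy $\|B\|\le1$, and assume $mK\le n$. Put $Y=[G^{(1)}B,\dots,G^{(K)}B]$, and let $\bar Y$ be its projection, in Frobenius norm, onto the matrices of spectral norm at most $8$. Then $P(\|Y\|>8)\le e^{-n}$, and for $\theta>0$,*

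$$P\big(\|Y-\bar Y\|_F>\theta\sqrt{mK}\big)\le4\exp(-\theta^2nmK/16). \tag{7}$$

*In particular, a masked sign matrix has norm at most $8$ except with probability $e^{-n}$.*

**Proof** For unit vectors $\mathbf u$ and $\mathbf v$, the number $\mathbf u^TY\mathbf v$ is a linear combination of independent signs whose squared coefficients sum to at most $1/n$. It exceeds $4$ with probability at most $e^{-8n}$. Each of the two unit spheres has a $1/4$-net of size at most $9^n$, and $\|Y\|$ is at most twice the maximum over the nets. Thus $P(\|Y\|>8)\le81^ne^{-8n}\le e^{-n}$.

As a function of the signs, $\|Y-\bar Y\|_F$ is the distance from a linear image to a convex set. It is convex and $n^{-1/2}$-Lipschitz, and zero is a median. Now (6) gives (7). The last statement is the case $B=I$, $K=1$. ■

Consider the complete bipartite graph on the columns and rows of $A$, with weighted adjacency matrix

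$$H=\begin{bmatrix}0&A^T\\A&0\end{bmatrix}.$$

We extend vectors indexed by columns with zeros on the row vertices. A *path* of length $t$ is a sequence of distinct vertices $v_0,\dots,v_t$ that starts at a column and alternates between the two sides. Its weight is

$$b_{v_0}\prod_{h=1}^tH_{v_{h-1}v_h}=\pm n^{-(t+1)/2}.$$

Let the $v$th component of $\mathbf Z_t$ be the total weight of the paths of length $t$ ending at $v$. Different paths with the same endpoint have different edge sets, so their weights are orthogonal random variables. In particular, $E\|\mathbf Z_t\|^2\le1$.

**Lemma 5** *For the data* (2), *$\|\mathbf w^*\|\le\sqrt{2C}$ and $f(\mathbf 0)-f(\mathbf w^*)\le C$. For fixed $k\ge1$ and $C\ge1024$,*

$$\|\mathbf Z_{2k}\|=1+o_P(1),\qquad |(\mathbf w^*)^T\mathbf Z_{2k}|\ge0.9\,e^{-k/(2\sqrt C)}-o_P(1).$$

**Proof** Let

$$Q(\mathbf w)=\tfrac12\|\mathbf w\|^2+2C\|A\mathbf w\|^2+C(1-\mathbf b^T\mathbf w)^2,\qquad \varphi(\lambda)=\frac1{1+4C\lambda^2}.$$

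The minimizer of $Q$ is

$$\bar{\mathbf w}=\alpha\,\varphi(H)\mathbf b,\qquad \alpha=\frac{2C}{1+2Cg},\qquad g=\mathbf b^T\varphi(H)\mathbf b. \tag{8}$$

Since $Q(\bar{\mathbf w})\le Q(\mathbf 0)=C$, we have $\|\bar{\mathbf w}\|^2\le2C$ and $\|A\bar{\mathbf w}\|^2\le1/2$. Also, $1-\mathbf b^T\bar{\mathbf w}=1/(1+2Cg)>0$. Every loss in (1) is therefore positive near $\bar{\mathbf w}$, where $f=Q+2Cn$. By convexity, $\mathbf w^*=\bar{\mathbf w}$. The first two claims follow.

Define $U_0=1$, $U_1=\lambda$ and $U_{t+1}=\lambda U_t-U_{t-1}$. These rescaled Chebyshev polynomials are orthonormal for the semicircle law $\nu$ on $[-2,2]$. Appending an edge to a path of length $t\ge1$ reaches a new vertex, reverses the last edge, or closes a cycle. Thus

$$H\mathbf Z_t=\mathbf Z_{t+1}+\Big(1-\frac{\lfloor t/2\rfloor}{n}\Big)\mathbf Z_{t-1}+\mathbf L_t,$$

where $\mathbf L_t$ collects the third case. It involves at most $tn^{t+1}$ walks, each with $t+1$ distinct edges and weight $\pm n^{-(t+2)/2}$. At most $t(t+1)!$ of them share an edge set. Orthogonality gives $E\|\mathbf L_t\|^2=O(1/n)$ for fixed $t$. Since $\|H\|\le8$ with probability tending to one, induction yields

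$$\|U_t(H)\mathbf b-\mathbf Z_t\|=o_P(1). \tag{9}$$

For $t\ge1$, an edge set belongs to at most two paths, so $E(\mathbf b^T\mathbf Z_t)^2\le2/n$. With (9), this shows that $\mathbf b^T\psi(H)\mathbf b\to\int\psi\,d\nu$ in probability for every polynomial $\psi$. Uniform approximation on $[-8,8]$ extends the limit to continuous $\psi$. Taking $\psi=U_{2k}^2$ proves the claim on $\|\mathbf Z_{2k}\|$.

Choose $\rho\in(0,1)$ with $1/\rho-\rho=1/(2\sqrt C)$. On $[-2,2]$, the generating function

$$\sum_{t\ge0}U_t(\lambda)\zeta^t=(1-\lambda\zeta+\zeta^2)^{-1}$$

converges uniformly for each $|\zeta|<1$. Its real part at $\zeta=\mathrm i\rho$ gives

$$\varphi(\lambda)=(1-\rho^2)\sum_{s\ge0}(-\rho^2)^sU_{2s}(\lambda).$$

Hence $g\to1-\rho^2=\rho/(2\sqrt C)$ in probability. By (8) and (9),

$$|(\mathbf w^*)^T\mathbf Z_{2k}|=\frac{\rho\sqrt C}{1+\rho\sqrt C}\,\rho^{2k}+o_P(1).$$

Finally, $1/\rho-\rho\ge2\log(1/\rho)$ implies $\rho^2\ge e^{-1/(2\sqrt C)}$. The fraction exceeds $0.9$ because $\sqrt C\ge32$. ■

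The next two lemmas have the following setting. Let $G_1,\dots,G_r$ be independent masked sign matrices, let $R_1,\dots,R_r$ be fixed $n\times n$ matrices of norm at most one, and put

$$\Pi=R_rG_r\cdots R_1G_1.$$

A *protocol* is a sequence of messages $M_1,\dots,M_r$ in which $M_p$ is a function of the earlier messages and of the matrices $G_q$ with $q\ne p$. Its output is a function of the messages. In these two lemmas, $r$ is any positive integer.

**Lemma 6** *Let $m,K\ge1$ and $S\ge6$ be integers with $mK^{r-1}\le n$. Let $B\in R^{n\times m}$ be fixed, with $\|B\|\le1$. Suppose that each message has $mS$ bits and that the output $W\in R^{n\times m}$ satisfies $\|W\|_F\le\sqrt m$. For $\theta>0$, the event*

$$\mathcal E=\Big\{\max_p\|G_p\|\le8,\quad\langle W,\Pi B\rangle>r8^{r-1}\theta m\Big\}$$

*has probability at most $\exp(-m\gamma_r)$, where*

$$\gamma_r=\frac{\theta^2n}{16}-\frac{(r-1)S}{K}.$$

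**Proof** We use induction on $r$, for all admissible $m$, $B$ and protocols together.

If $r=1$, then $W$ is constant. The quantity $\langle R_1^TWB^T,G_1\rangle$ is a linear combination of signs whose squared coefficients sum to at most $m/n$. Hoeffding's inequality gives $P(\mathcal E)\le\exp(-\theta^2nm/2)$.

Let $r\ge2$ and $\pi=P(\mathcal E)$. Draw independent copies $G_1^{(1)},\dots,G_1^{(K)}$ of $G_1$, and run the protocol on each of them with the same $G_2,\dots,G_r$. Given the latter matrices, the runs are independent and identically distributed. By Jensen's inequality, $\mathcal E$ occurs in all runs with probability at least $\pi^K$. The runs have the same first message. Hence some value $\mu$ satisfies

$$P(M_1=\mu,\ \mathcal E\text{ occurs in all runs})\ge2^{-mS}\pi^K. \tag{10}$$

Form $Y$ and $\bar Y$ from these copies as in Lemma 4. Condition on any values of the copies for which $\|Y-\bar Y\|_F\le\theta\sqrt{mK}$. Define a protocol for $G_2,\dots,G_r$ by performing all $K$ runs with the first message replaced by the constant $\mu$. It has $r-1$ messages of $mKS$ bits. Its output $W'$ is the concatenation of the $K$ outputs, so $\|W'\|_F\le\sqrt{mK}$.

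Put $\Pi'=R_rG_r\cdots R_2G_2$ and $B'=R_1\bar Y/8$. Under the conditioning, $B'$ is fixed and $\|B'\|\le1$. On the event in (10), we have $\|\Pi'\|\le8^{r-1}$ and

$$\begin{aligned}
8\langle W',\Pi'B'\rangle
&\ge\langle W',\Pi'R_1Y\rangle-\|W'\|_F\,\|\Pi'\|\,\|Y-\bar Y\|_F\\
&>(r-1)8^{r-1}\theta mK.
\end{aligned}$$

Thus the event of the lemma occurs for the new protocol, with $r-1$ and $mK$ in place of $r$ and $m$. The induction hypothesis applies because $(mK)K^{r-2}\le n$. Together with (7), it gives

$$2^{-mS}\pi^K\le e^{-mK\gamma_{r-1}}+4e^{-\theta^2nmK/16}\le5e^{-mK\gamma_{r-1}}.$$

Since $mS\ge6$, we have $5\cdot2^{mS}\le e^{mS}$. Taking $K$th roots proves $\pi\le e^{-m\gamma_r}$. ■

**Lemma 7** *Fix $r$. Suppose that $M_p$ depends only on the earlier messages and on the $G_q$ with $q-p$ odd, and that each message has $S=o(n^2)$ bits. If the output $\hat{\mathbf u}$ and the fixed vector $\mathbf z_0$ have norm at most one, then $E|\hat{\mathbf u}^T\Pi\mathbf z_0|\to0$. The convergence is uniform over the masks, the $R_p$, the vector $\mathbf z_0$ and the protocol.*

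**Proof** One party holds the matrices of odd index, and another holds those of even index. Give each party private random numbers. Starting from $\mathbf u_0=\mathbf y_0=\mathbf z_0$ and an empty transcript $T_0$, extend the protocol as follows for $p=1,\dots,r$.

1. The holder of $G_p$ draws $\tilde G_p$ from $G_p$, $T_{p-1}$ and fresh private randomness. Given $T_{p-1}$, the matrix $\tilde G_p$ has the unconditional law of $G_p$, and the two matrices are coupled as in Marton's inequality.
2. The other party announces $M_p$ and $\mathbf y_{p-1}$. Appending them to $T_{p-1}$ gives $T_p$.
3. The holder of $G_p$ computes $\mathbf u_p=R_p\tilde G_p\mathbf y_{p-1}$. It obtains $\mathbf y_p$ by rounding each component toward zero to a multiple of $1/n$.

We have $\|\mathbf u_p-\mathbf y_p\|\le n^{-1/2}$ and $\|\mathbf y_p\|\le\|\mathbf u_p\|\le n^{p/2}$. Every transcript therefore has entropy at most

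$$\Lambda=rS+O(r^2n\log n)=o(n^2).$$

Given a transcript, the private data of the two parties are independent. This follows by induction, since each announcement is a function of the previous transcript and one party's data. In particular, Step 2 does not change the conditional law of $\tilde G_p$. Hence

$$E[\mathbf u_p\mathbf u_p^T\mid T_p]\preceq\frac{\|\mathbf y_{p-1}\|^2}{n}I,\qquad E\|\mathbf y_p\|^2\le1, \tag{11}$$

where the second inequality follows from the first by induction.

Let $\Delta_p=G_p-\tilde G_p$, so that $\Delta_1=0$. The expected relative entropy in Step 1 is the mutual information between $G_p$ and $T_{p-1}$, which is at most $\Lambda$. Marton's and Jensen's inequalities give

$$E\|\Delta_p\|_F^2\le\frac4n\sqrt{n^2\Lambda/2}=\sqrt{8\Lambda}.$$

For $p\ge2$, the variables $\Delta_p$ and $\mathbf u_{p-1}$ belong to different parties and are independent given $T_{p-1}$. By (11) and the Cauchy–Schwarz inequality,

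$$E\|\Delta_p\mathbf u_{p-1}\|\le\big(E\|\mathbf y_{p-2}\|^2\big)^{1/2}\big(E\|\Delta_p\|_F^2/n\big)^{1/2}\le(8\Lambda/n^2)^{1/4}\to0.$$

Set $\mathbf z_p=R_pG_p\mathbf z_{p-1}$. Then

$$\mathbf z_p-\mathbf u_p=R_p\big[G_p(\mathbf z_{p-1}-\mathbf u_{p-1})+\Delta_p\mathbf u_{p-1}+\tilde G_p(\mathbf u_{p-1}-\mathbf y_{p-1})\big].$$

Lemma 4 and induction show that $\|\mathbf z_r-\mathbf u_r\|=o_P(1)$. Since $T_r$ determines $\hat{\mathbf u}$, (11) gives $E(\hat{\mathbf u}^T\mathbf u_r)^2\le1/n$. Thus $\hat{\mathbf u}^T\mathbf z_r=o_P(1)$. As $E\|\mathbf z_r\|^2\le1$, convergence also holds in mean. All estimates depend only on $r$, $S$ and $n$. ■

A *chain* of length $t$ is a vector $\mathbf z=G_t\cdots G_1\mathbf b$ in which $G_h$ is obtained from $A$ ($h$ odd) or $A^T$ ($h$ even) by keeping a fixed set of entries. We require the $t$ sets of entries of $A$ to be disjoint. The factors are then independent masked sign matrices, so $\|\mathbf z\|\le n^{t/2}$ and $E\|\mathbf z\|^2\le1$.

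**Lemma 8** *For every $t$ and $\theta>0$, there are $c>0$ and $n_0$ such that any two chains $\mathbf z,\mathbf z'$ of length $t$ satisfy*

$$P\big(|\mathbf z^T\mathbf z'-E\,\mathbf z^T\mathbf z'|>\theta\big)\le e^{-cn}\qquad\text{for }n\ge n_0.$$

**Proof** Write $F(A)=\mathbf z^T\mathbf z'$. Divide the entries of $A$ into at most $(t+1)^2$ classes according to the factor of each chain, if any, that contains them. Replace $A$ by an independent copy $\tilde A$, one class at a time.

Consider one replacement, and condition on all other classes. Both chains are affine functions of the signs in the current class. Except with probability $2te^{-n}$, all factors not containing this class have norm at most $8$. The functions $\|\mathbf z+\mathbf z'\|$ and $\|\mathbf z-\mathbf z'\|$ are then convex and $2\cdot8^{t-1}n^{-1/2}$-Lipschitz. By (6), the replacement changes either one by more than a given positive constant with probability $e^{-\Omega(n)}$.

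By Lemma 4, both functions are at most $2\cdot8^t$ before and after the replacement, except with probability $e^{-\Omega(n)}$. Since $4F=\|\mathbf z+\mathbf z'\|^2-\|\mathbf z-\mathbf z'\|^2$, summing over the replacements gives

$$P(|F(A)-F(\tilde A)|>\theta/3)\le e^{-cn}.$$

Hence some constant $F_0$ satisfies $P(|F-F_0|>\theta/3)\le e^{-cn}$. As $|F|\le n^t$, we have $|EF-F_0|\le2\theta/3$ for large $n$. ■

### A.1 Proof of Theorem 1

**Proof** For each $n$, fix a seed whose success probability is at least the average. Put $k=4r$, $t=2k$ and $\mathbf Z=\mathbf Z_t$. These lengths do not depend on $n$.

*Phases.* By (3), the number in (4) is at most $rn^2/2$ for large $n$. Divide the run into $r$ consecutive phases of $n^2/2$ steps, allowing idle steps after the solver stops. Let $V_p$ be the set of entries of $A$ read in phase $p$, through either of their copies in $X$. Then $|V_p|\le n^2/2$. As $A$ varies, the tuple $V=(V_1,\dots,V_r)$ ranges over a fixed family $\mathcal V$ of size $2^{o(n)}$.

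For each fixed $V\in\mathcal V$, define a modified run. In phase $p$, it answers every request for an entry of $A$ outside $V_p$ with $+1/\sqrt n$. Let $M_p$ be its state after phase $p$, together with a bit recording whether it has stopped. Then $M_p$ depends only on $M_{p-1}$ and the entries in $V_p$. Let $\hat{\mathbf w}_V$ be its output, replaced by zero if the norm exceeds $3\sqrt C$. When $V$ is the tuple actually produced on $A$, the modified run agrees with the original run.

*Decomposing the paths.* Fix $V$. For a path with edges $e_1,\dots,e_t$, put $s_0=0$. For $p=1,\dots,r$, let $s_p$ be the smallest $s\in\{s_{p-1}+1,\dots,k\}$ with $e_{2s}\notin V_p$, stopping if there is none. Call $J=\{s_1,s_2,\dots\}$ the *pattern* of the path. The path is *evasive* if $|J|=r$, and *covered* otherwise. Summing the two kinds separately gives

$$\mathbf Z=\mathbf Z^{\rm ev}_V+\mathbf Z^{\rm cov}_V.$$

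For $|J|\le r$, having pattern $J$ is equivalent to separate conditions $e_h\in E_h$ on the edges. To specify them, let $p=1+|J\cap\{1,\dots,s-1\}|$. If $p\le r$, take $E_{2s}$ to be the complement of $V_p$ for $s\in J$, and $V_p$ for $s\notin J$. All other $E_h$ are unrestricted.

Color the $2n$ vertices independently and uniformly with $0,\dots,t$. For a coloring $\chi$, let $G_h$ keep the edges of $E_h$ leading from color $h-1$ to color $h$. These edges lead from columns to rows for odd $h$, and from rows to columns for even $h$. The colors of an edge determine $h$, so

$$\mathbf z(V,J,\chi)=G_t\cdots G_1\mathbf b$$

is a chain. A walk whose $h$th vertex has color $h$ for every $h$ is necessarily a path. Each path receives these colors with probability $1/D$, where $D=(t+1)^{t+1}$. Therefore

$$\mathbf Z^{\rm ev}_V=D\sum_{|J|=r}E_\chi\,\mathbf z(V,J,\chi),\qquad
\mathbf Z^{\rm cov}_V=D\sum_{|J|<r}E_\chi\,\mathbf z(V,J,\chi). \tag{12}$$

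Each sum has at most $2^k$ terms.

*Covered paths.* By orthogonality, $E\|\mathbf Z^{\rm cov}_V\|^2$ equals the number of covered paths divided by $n^{t+1}$. In a uniformly random alternating sequence of $t+1$ vertices, with repetitions allowed, the edges $e_2,e_4,\dots,e_{2k}$ are independent and uniform. Until $r$ indices have been selected, each next index is selected with conditional probability at least $1/2$. Thus

$$E\|\mathbf Z^{\rm cov}_V\|^2\le P\big(\mathrm{Binomial}(4r,1/2)<r\big)\le e^{-r/2}.$$

Use (12) to expand the squared norm as a sum of averages of inner products of chains. For fixed patterns and colorings, apply Lemma 8 and a union bound over $\mathcal V$. For every $\theta>0$ and large $n$, this gives

$$E\max_{V\in\mathcal V}\Big|\|\mathbf Z^{\rm cov}_V\|^2-E\|\mathbf Z^{\rm cov}_V\|^2\Big|
\le4^kD^2\big(\theta+2n^t|\mathcal V|e^{-cn}\big).$$

Since $|\mathcal V|=2^{o(n)}$ and $\theta$ is arbitrary,

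$$\max_{V\in\mathcal V}\|\mathbf Z^{\rm cov}_V\|\le e^{-r/4}+o_P(1). \tag{13}$$

*Evasive paths.* Fix $V$, $\chi$ and $J=\{s_1<\dots<s_r\}$. Condition on all entries of $A$ outside the factors $G_{2s_1},\dots,G_{2s_r}$. If the other factors have norm at most $8$, we can write

$$\mathbf z(V,J,\chi)=8^{t-r}R_rG_{2s_r}\cdots R_1G_{2s_1}\mathbf z_0, \tag{14}$$

with fixed $R_p$ and $\mathbf z_0$ of norm at most one. The factor $G_{2s_p}$ contains no entry of $V_p$. Hence $M_1,\dots,M_r$ form a protocol in the sense of Lemma 6.

Apply that lemma with $m=1$, $B=\mathbf z_0$, $K=\lfloor n^{1/(r-1)}\rfloor$, and the two outputs $\pm\hat{\mathbf w}_V/(3\sqrt C)$. Each message has at most $n^{1+1/r}+1$ bits, so $\gamma_r=\theta^2n/16-o(n)$. Using Lemma 4 for all the norm conditions, we obtain

$$P\big(|\hat{\mathbf w}_V^T\mathbf z(V,J,\chi)|>3\sqrt C\,r8^t\theta\big)
\le te^{-n}+2e^{-\theta^2n/16+o(n)}.$$

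This bound is uniform in $V$, $J$ and $\chi$, and the absolute inner product never exceeds $3\sqrt C\,n^{t/2}$. Take a union bound over $\mathcal V$. Since $\theta$ is arbitrary, $E\max_V|\hat{\mathbf w}_V^T\mathbf z(V,J,\chi)|\to0$ uniformly in $J$ and $\chi$. By (12),

$$\max_{V\in\mathcal V}|\hat{\mathbf w}_V^T\mathbf Z^{\rm ev}_V|=o_P(1). \tag{15}$$

*Comparison with the solution.* Since $f$ is $1$-strongly convex, an $\varepsilon$-accurate output satisfies

$$\|\hat{\mathbf w}-\mathbf w^*\|\le\sqrt{2\varepsilon}\le0.15\,\varepsilon^{1/4}. \tag{16}$$

On this event, $\|\hat{\mathbf w}\|\le3\sqrt C$, so $\hat{\mathbf w}=\hat{\mathbf w}_V$ for the actual tuple $V$. By (3), $e^{-k/(2\sqrt C)}\ge\varepsilon^{1/4}$. Lemma 5 and (16) then imply

$$|\hat{\mathbf w}^T\mathbf Z|\ge0.75\,\varepsilon^{1/4}-o_P(1). \tag{17}$$

On the other hand, (13) and (15) give

$$\begin{aligned}
|\hat{\mathbf w}^T\mathbf Z|
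&\le3\sqrt C\,e^{-r/4}+o_P(1)\\
&\le3e^{1/4}\sqrt C\,\varepsilon^{\sqrt C/32}+o_P(1)
\le0.13\,\varepsilon^{1/4}+o_P(1).
\end{aligned} \tag{18}$$

For the last inequality, note that $\sqrt C\,\varepsilon^{\sqrt C/32-1/4}$ is largest in the range (3) at $C=1024$ and $\varepsilon=10^{-4}$, where it equals $0.032$. Comparing (17) and (18) shows that the probability of (16) tends to zero. ■

### A.2 Proof of Theorem 2

**Proof** Fix the seed, and hence the order. For scans by features, split the columns of $A$ into the first and last $n/2$ in that order. For scans by instances, split its rows in the same way. Each pass reads one half of $A$ and then the other. After adding idle phases if necessary, there are $r$ phases with

$$V_1=V_3=\cdots,\qquad V_2=V_4=\cdots,$$

where $V_1$ and $V_2$ are complementary sets of size $n^2/2$.

Follow Appendix A.1 with $\mathcal V=\{V\}$. The memory limit was used there only to prove (15). In (14), the factor $G_{2s_q}$ is now unseen in every phase $p$ with the same parity as $q$, so Lemma 7 applies. The event that a conditioned factor has norm above $8$ contributes at most $3\sqrt C\,n^{t/2}te^{-n}$ to the expectation. Consequently,

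$$E|\hat{\mathbf w}_V^T\mathbf z(V,J,\chi)|\to0$$

uniformly over evasive patterns and colorings. This proves (15), and (16)–(18) apply unchanged.

Lemma 7 allows each message to depend on all earlier messages, so the argument also proves the two-machine statement in Section 3.2. ■

### A.3 Proof of Theorem 3

**Proof** Every block has at least $n(\log n)^2$ entries. A solver with at most $rn^2/2$ reads therefore selects at most $rn/(\log n)^2$ blocks. There are at most $2n+1$ blocks, so the number of possible sequences, including shorter ones, is at most

$$(2n+2)^{rn/(\log n)^2}=2^{o(n)}.$$

The adaptivity is $o(n)$, and Theorem 1 applies. ■
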